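# Matching Coordinated Sampling without Origin-Destination Identifiers: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated Sampling (cSamp) divides the work of logging flows optimally among the routers of a network, but it needs every packet to carry its origin-destination (OD) pair. We show how to do without these tags by keeping coded sketches in place of flow records. In our scheme, cSamp-C, each router receives one hash threshold and treats all packets alike. Consider any fixed network whose traffic and router memories grow in proportion. With high probability, a collector recovers exactly the flows that an optimal cSamp configuration would log, so total coverage and minimum coverage are both optimal. Each router needs $1+\epsilon$ times the memory of cSamp and constant time per packet, and decoding takes linear expected time. We assume ideal hash functions, a known traffic matrix and no packet loss.

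The core result is that overloaded sketches of overlapping sets can be decoded jointly whenever Hall's matching condition holds. We also give memory bounds that are uniform over all networks. In contrast, tag-free schemes that store flow records can lose a factor $\Omega(\sqrt\ell)$ in total coverage on paths of $\ell$ routers, and an unbounded factor in minimum coverage.

## 1. INTRODUCTION

Security and traffic analysis depend on records of individual flows, and a single router has room for only some of the flows it carries. cSamp [1] pools the memory of all routers. It solves a linear program and gives the routers on each path disjoint hash ranges. To find its range for a packet, a router must know the packet's OD-pair, which in general cannot be read from the header.

Sekar, Gupta, Reiter and Zhang [2] asked whether the coverage of cSamp can be had without this information. Their scheme, cSamp-T, assigns hash ranges according to a packet's previous and next hop. Its approximation guarantees are relative to the best assignment of that kind, and its comparison with cSamp is experimental. For minimum coverage, it needed extra memory or tags at some ingresses to come close.

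We answer the question in both directions. If routers store flow records, the answer is no, whatever algorithm selects the records (Theorem 1). If they store linear sketches, the answer is yes, up to the memory overheads below. Throughout, hash functions are ideal and all routers on a flow's path see all of its packets.

- **Joint decoding (Theorem 2).** Suppose the flows *could* be assigned to routers on their paths within the memory budgets. Then they can all be recovered from sketches of essentially that size, although nobody computes the assignment. A collector that cannot compute the route of a recovered flow also needs a Bloom filter at each router.
- **The coverage of cSamp (Theorem 3).** Given the traffic matrix, one threshold per router reproduces the output of an optimal cSamp configuration. For a fixed network with proportionally growing traffic and budgets, the memory is $1+\epsilon$ times that of cSamp, filters included.
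- **No filters (Theorems 4 and 5).** On every network with $M$ OD-pairs, $O(\epsilon^{-1}\log M)$ extra bits per record, plus lower-order terms, give $1-\epsilon$ of the optimal total coverage. This collector needs no route lookups but uses exhaustive search. For minimum coverage, the cost of the filters is unavoidable up to a logarithmic factor.
- **No traffic matrix (Theorem 6).** If the collector can compute routes, doing without the traffic matrix costs a logarithmic factor in memory. This is tight in the worst case.

Subtracting flows recovered at one router from the sketches of others is the idea behind FlowRadar [3]. The difficulty is that every router may be overloaded, so that no sketch can be decoded first. We resolve it by cutting the sketches into randomly staggered blocks. We know of no earlier tag-free scheme with a near-optimal worst-case guarantee relative to cSamp.

## 2. BACKGROUND AND MOTIVATION

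### 2.1 Overview of cSamp

There are $N$ routers and $M$ OD-pairs. Pair $i$ has path $P_i$ and $T_i\ge1$ flows. Router $j$ has an integer budget of $L_j$ records, and we write $L(S)=\sum_{j\in S}L_j$. cSamp chooses the fraction $d_{ij}\ge0$ of pair $i$ that router $j\in P_i$ logs, subject to

$$\sum_{i:\,j\in P_i}T_id_{ij}\le L_j,\qquad C_i=\sum_{j\in P_i}d_{ij}\le1. \tag{1}$$

It maximizes $f_{min}=\min_iC_i$ and, subject to that, $f_{tot}=\sum_iT_iC_i$. Let OPT be the maximum of $f_{tot}$ under (1).

A shared hash function $h$ maps flows to $[0,1)$. Router $j$ is given an interval of length $d_{ij}$ for pair $i$. We lay these intervals end to end, so that cSamp logs a flow $x$ of pair $i$ exactly when $h(x)<C_i$.

### 2.2 Why coding helps

Suppose two OD-pairs, with $T$ and $100T$ flows, enter and leave router 1 on the same links. Router 1 has room for $T$ records. Only the larger pair later meets router 2, which has room for $100T$. cSamp logs everything. Without tags, router 1 cannot tell the pairs apart, and about 99% of its records duplicate those of router 2.

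Now let router 1 add all $101T$ flows into a linear sketch of capacity $T$. This sketch cannot be decoded alone. Once the collector subtracts the flows reported by router 2, it holds only the smaller pair and can be decoded.

This example has a router that can go first. Our question is whether coding still works in an arbitrary network, where there may be none.

## 3. PROBLEM STATEMENT

### 3.1 Problem Formulation

**Flows.** Flows have distinct keys in a prime field $\mathbb F_p$ and packet counts in $\{1,\dots,Z\}$, where $2Z+1\le p$. A *record* is a key with its count. We charge $r=\lceil\log_2p+\log_2(2Z+1)\rceil$ bits for it, the length of a key and a signed counter. The parameter $n\le p$ is a known upper bound on the number of flows, on $N$ and on every $L_j$.

**Routers.** A router sees the key of each packet and its previous and next hop. It does not modify packets or communicate during the measurement interval. At the end, it sends its memory to a collector. Our algorithms use only the key, while our lower bounds allow use of the hops. Routers with $L_j=0$ keep no state, and our algorithms delete them from all paths.

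**Collectors.** A *route-aware* collector can compute the path of a flow from its key, as when routing is centrally controlled. A *blind* collector cannot. The blind case is the setting of [2], where the header does not determine the ingress.

**Conventions.** The flows are fixed before the hash functions are drawn. Hash functions are independent and fully random. Evaluating one, or performing a field operation, takes unit time. The constants $\epsilon,\gamma\in(0,1)$ are fixed, and $n$ is large in terms of them alone. Implied constants may depend on $\epsilon$ and $\gamma$, but never on the network unless we say that it is fixed. "With high probability" (w.h.p.) means with probability $1-O(1/n)$.

### 3.2 Storing Records is Not Enough

In a *selection scheme*, router $j$ reports at most $L_j$ of the flows it saw. It may choose them by any rule based on its view, the traffic matrix and shared randomness. cSamp-T and uncoordinated sampling are examples.

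**Theorem 1.** *There are line networks with $\ell$ routers on which every selection scheme has expected total coverage $O(\ell^{-1/2})\cdot\mathrm{OPT}$ for some input. With all budgets equal, the same holds with $O(\ell^{-1/3})$. For every $\delta>0$, there is a four-router network where cSamp logs all flows, but every selection scheme has expected coverage below $\delta$ on one OD-pair for some input. All three statements persist when traffic and budgets are scaled up together.*

Appendix A.1 has the proof. So no improvement in the optimization step of cSamp-T can close the gap to cSamp.

## 4. STAGGERED SKETCHES AND ALGORITHMS

### 4.1 Sparse Recovery

We use the following single-site sketch as a black box.

**Fact** (Klausen, Pagh and Walzer [5, Theorem 1]). *Let $c\ge1$, $s\ge s_0(c)$ and $p\ge\max(s,2Z+1)$. There is a randomized linear sketch of integer vectors indexed by $\mathbb F_p$ that uses $(1+e^{-\Omega(c)})sr$ bits, with update time $O(c)$ and expected decoding time $O(cs)$. Any fixed vector with at most $s$ nonzero entries, all in $[-Z,Z]$, is recovered with probability $1-O(s^{-c})$.*

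We call $s$ the *capacity*. The capacity restricts the vector only at the moment of decoding.

### 4.2 Staggered Blocks

Let $\eta\le1/2$ be a small constant multiple of $\epsilon$. Put $W=\lceil5\eta^{-1}\ln n\rceil$ and $K=\lceil W/\eta\rceil$. Each key $x$ has a shared hash value $t(x)$, uniform on $[0,K]$. For each router $j$ it also has a hash value $E_j(x)$, exponential with mean 1. At router $j$, the key belongs to block

$$\beta_j(x)=\big\lceil\, t(x)+\eta^{-1}\ln E_j(x)\,\big\rceil .$$

The router keeps one sketch for each block $-W,\dots,K+W$ and ignores keys outside this range. There are at most $(1+3\eta)K$ blocks. With probability $1-O(n^{-3})$, all flows and routers satisfy $n^{-5}\le E_j(x)\le n^5$, and then no flow is out of range.

**Frontiers.** A *frontier* $\tau$ describes a state in which router $j$ has had its blocks decoded up to block $\tau_j$. Initially $\tau_j=-W-1$. After the last block of $j$, we set $\tau_j=\infty$. Define

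$$S(\tau)=\{j:\tau_j<\infty\},\qquad R_x(\tau)=\{j:\beta_j(x)\le\tau_j\}.$$

Thus $S(\tau)$ is the set of unfinished routers, and $R_x(\tau)$ is the set of routers whose block for $x$ has been decoded.

The key property is that, at *every* frontier, the next blocks together bear only about a $1/K$ share of the work that is left to the unfinished routers. We state it for a general measure $\phi$ of remaining work.

**Lemma 1.** *Fix a key $x$, a frontier $\tau$, and a function $\phi$ on sets of routers that is nonincreasing under inclusion. With $S=S(\tau)$ and $R=R_x(\tau)$,*

$$\sum_{j\in S}\mathbb E\Big[\mathbf 1\{\beta_j(x)=\tau_j+1\}\big(\phi(R)-\phi(R\cup\{j\})\big)\Big]\le\frac{1+\eta}{K}\big(\phi([N]\setminus S)-\phi([N])\big).$$

*Proof.* Put $\lambda_j=e^{\eta\tau_j}$ for $j\in S$, and $z=e^{-\eta t(x)}$. Then $\beta_j(x)\le\tau_j$ exactly when $E_j(x)\le\lambda_jz$. Likewise $\beta_j(x)=\tau_j+1$ exactly when $\lambda_jz<E_j(x)\le e^\eta\lambda_jz$.

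Regard $z$ as time, and let

$$R(z)=([N]\setminus S)\cup\{j\in S:E_j(x)\le\lambda_jz\}.$$

This is a finite Markov chain in which router $j$ joins at rate $\lambda_j$. Hence $g(z)=\mathbb E\,\phi(R(z))$ satisfies

$$-g'(z)=\sum_{j\in S}\lambda_j\,\mathbb E\big[\phi(R(z))-\phi(R(z)\cup\{j\})\big]\ge0 .$$

Condition on $R(z)$, and suppose $j\notin R(z)$. By memorylessness, $E_j(x)\le e^\eta\lambda_jz$ has probability at most $(e^\eta-1)\lambda_jz$. So, given $t(x)$, the left side of the lemma is at most $(e^\eta-1)\,z\,(-g'(z))$.

The density of $z$ is at most $1/(\eta Kz)$. The left side is therefore at most

$$\frac{e^\eta-1}{\eta K}\int_0^\infty-g'(z)\,dz\le\frac{1+\eta}{K}\big(g(0)-g(\infty)\big).$$

Finally, $g(0)=\phi([N]\setminus S)$ and $g(\infty)=\phi([N])$. ∎

The bound does not depend on the number of routers or on the path lengths.

### 4.3 Joint Decoding

Let $Q(x)$ be the set of routers that insert flow $x$. These sets may be random, provided they are independent across flows and independent of the hash functions used for coding. Say that a set $G$ of routers satisfies *Hall's condition* if

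$$\mathbb E\,\#\{x:\emptyset\ne Q(x)\cap G\subseteq S\}\le L(S)\qquad\text{for all }S\subseteq G. \tag{2}$$

For deterministic $Q$ and $G=[N]$, this says that the inserted flows can be assigned to routers that insert them, within the budgets. In that case the condition is also nearly necessary for recovery when records are long. Flows with $Q(x)\subseteq S$ are visible only to $S$, and for $p\ge2n$ each carries $r-\log_2n-O(1)$ bits of information.

Figure 1 gives the algorithms. The blocks of router $j$ have capacity $s_j\approx L_j/K$, fixed in Appendix B.1. A block is *due* if it has never been tried, or has undergone at least $\eta s_j$ subtractions since its last try. For a route-aware collector, router $j$ *claims* $x$ if $j\in Q(x)$. For a blind collector, it claims $x$ if its Bloom filter accepts $x$.

```
UPDATE(j, x)        // router j inserts a packet of flow x
1  add 1 to coordinate x of block β_j(x)
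2  if the collector is blind, add x to the filter of j

COLLECT
1  while some undecoded block is due do
2     try to decode it
3     if this succeeds then
4        for each key x with a positive entry c in the result do
5           output (x, c)
6           for each router j that claims x do
7              subtract c from coordinate x of block β_j(x)
```
**Figure 1: Router and collector algorithms**

**Theorem 2.** *Let $G$ be any set satisfying (2); it need not be known to anyone. Let $D_j$ be an upper bound on the expected number of flows inserted at router $j$. With probability $1-O(n^{-2})$, COLLECT outputs only true records, including those of all flows with $Q(x)\cap G\neq\emptyset$. The costs are as follows.*

*(a) Suppose the collector can compute $Q(x)$ from $x$. Then router $j$ uses $(1+\epsilon)L_jr+O(n^\gamma r)$ bits and $O(1)$ time per packet. Its configuration depends only on $L_j$ and the global parameters $n,p,Z,\epsilon,\gamma$.*

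*(b) Suppose the collector is blind. Then router $j$ must also know $D_j$. It uses $O(D_j\log(2n/L_j))$ further bits and $O(\log(2n/L_j))$ time per packet.*

*Decoding takes expected time $O(\sum_j(L_j+D_j+n^\gamma))$. In addition, each recovered flow needs one computation of $Q(x)$ in case (a), or $N$ filter queries in case (b).*

The idea is that Lemma 1 and condition (2) always leave some unfinished router whose next block fits its capacity. Appendix B.1 has the proof.

Taking $Q(x)$ to be the whole path gives a first consequence. If any assignment could log all flows, Figure 1 recovers all flows, with no optimization step.

### 4.4 Application to cSamp

When the network cannot log everything, we must decide which flows each router inserts. We use the max-min fair solution of (1), whose structure is classical [14, 15]. Let $d^*$, with coverages $C_i^*$, minimize $\sum_iT_i(1-C_i)^2$ subject to (1). This convex quadratic program can be solved in polynomial time.

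**Lemma 2.** *(i) If $d^*_{ij}>0$ and $j\in P_{i'}$, then $C^*_i\le C^*_{i'}$. (ii) If $C_i^*<1$, every router on $P_i$ uses its whole budget. (iii) $d^*$ maximizes both $f_{min}$ and $f_{tot}$.*

*Proof.* If (i) fails, moving a little of $j$'s budget from $i$ to $i'$ lowers the objective. If (ii) fails, giving spare budget to $i$ lowers it.

For (iii), take $v<1$ and let $I_v=\{i:C_i^*\le v\}$. By (i) and (ii), the routers on the paths of $I_v$ are full and serve only $I_v$. So no feasible solution has a larger value of $\sum_{i\in I_v}T_iC_i$. If all coverages are 1, there is nothing to prove. Otherwise, the smallest coverage as $v$ gives optimality for $f_{min}$, and the largest coverage below 1 as $v$ gives optimality for $f_{tot}$. ∎

**The cSamp-C rule.** Router $j$ is given the threshold

$$\theta_j=\min\{C_i^*:j\in P_i\},$$

or $\theta_j=0$ if it lies on no path. It inserts every packet with $h(x)<\theta_j$. By Lemma 2(i),

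$$d^*_{ij}>0\ \Longrightarrow\ \theta_j=C^*_i. \tag{3}$$

**Theorem 3.** *In every network, w.h.p. cSamp-C outputs exactly the records that cSamp logs under the optimal configuration $d^*$. Its costs are those of Theorem 2, with $D_j=\theta_j\sum_{i:j\in P_i}T_i$.*

*In particular, fix the network and let all $T_i$ and $L_j$ grow in proportion to $n$. Then even with a blind collector, router $j$ uses $(1+\epsilon+o(1))L_jr$ bits and constant time per packet, and decoding takes expected time $O(n)$.*

*Proof.* For a flow $x$ of pair $i$, we have $Q(x)=\{j\in P_i:h(x)<\theta_j\}$. If $h(x)\ge C_i^*$, then $Q(x)$ is empty, since $\theta_j\le C^*_i$ on $P_i$. Otherwise cSamp logs $x$ at a router $\sigma(x)$, and (3) gives $\sigma(x)\in Q(x)$. So the inserted flows are exactly those that cSamp logs.

Moreover, $\emptyset\ne Q(x)\subseteq S$ implies $\sigma(x)\in S$. The expected number of such flows is at most

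$$\sum_{j\in S}\sum_iT_id^*_{ij}\le L(S).$$

Thus (2) holds for $G=[N]$, and Theorem 2 applies.

In a fixed network, $n/L_j=O(1)$ and each filter has $O(n)$ bits. This is $o(L_jr)$ because $r\ge\log_2n$. ∎

## 5. EXTENSIONS

### 5.1 Removing the Filters

The filters pay for every inserted flow that crosses a router. This can dominate the memory when paths are long compared with the record length. For total coverage, the dependence on path length can be removed.

**Theorem 4.** *In every network, there is a scheme with a blind collector that knows the paths and the traffic matrix, with the following properties. W.h.p. it outputs only true records, and their expected number is at least $(1-\epsilon)\mathrm{OPT}$. Router $j$ uses $O(\log n)$ time per packet and*

$$L_j\big((1+\epsilon)r+A\,\epsilon^{-1}\log_2M\big)+O(r\log^2n)$$

*bits, where $A$ is an absolute constant. The collector uses exhaustive search, and we make no claim about its running time.*

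Since $M\le p$, we always have $\log_2M\le r$. Apart from the additive term, the memory is therefore $O(1/\epsilon)$ times that of cSamp on every network. It is $1+O(\epsilon)$ times that of cSamp when $r\ge\epsilon^{-2}\log_2M$.

The collector keeps, for each recovered flow, the OD-pairs consistent with the blocks decoded so far. As in the halving algorithm [16], a flow can cause at most $\log_2M$ bits of surprise in total. Appendix B.2 applies Lemma 1 to this quantity.

No such result holds for minimum coverage.

**Theorem 5.** *For all $D\ge2$ and $1\le q\le D$, there is a five-router network with $n\le3D$ in which cSamp logs every flow, $L_1=q$, and fewer than $2D$ flows cross router 1, such that the following holds for $p\ge n^2$. Suppose a scheme has a blind collector that outputs at most $n$ keys, and guarantees expected coverage $f$ on every OD-pair. Then router 1 uses $\Omega(f^2D)-O(\log D)$ bits.*

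So a constant number of bits per crossing flow can be necessary, however small the router's budget. The proof is in Appendix A.2.

### 5.2 Removing the Traffic Matrix

**Theorem 6.** *Suppose the collector is route-aware and the routers' configurations may not depend on the traffic matrix.*

*(a) In every network, $O(L_jr\log n+n^\gamma r)$ bits at router $j$ and $O(\log n)$ time per packet suffice to recover, w.h.p., every record that cSamp logs under $d^*$.*

*(b) There is a four-router network with $L_1=\Theta(\sqrt n)$ and $r=\Theta(\log n)$ in which the logarithmic factor is necessary. Suppose that for all traffic, with probability $2/3$, a scheme outputs only true records, and at least $T_iC_i^*/2$ of them for each pair $i$. Then router 1 uses $\Omega(L_1r\log n)$ bits.*

Part (a) runs all power-of-two thresholds in parallel (Appendix B.3). Part (b) follows from a known communication lower bound (Appendix A.3).

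## 6. DISCUSSION

**Consistent counts.** Subtraction requires the routers on a path to agree on a flow's count. We have not analyzed packet loss, misaligned measurement intervals, or non-additive fields such as timestamps.

**Traffic changes.** Theorem 2 covers any traffic and routing that satisfy (2) and the bounds $n$ and $D_j$. If the thresholds are too high for the actual traffic, it guarantees recovery only for those sets $G$ that still satisfy (2).

**Other objectives.** We match the fair solution, which solves the two-step objective of cSamp. We do not match arbitrary priorities among OD-pairs. Tags remain useful for those, for instance when two pairs meet only the same monitoring routers.

**Practicality.** The results are asymptotic, and we have run no experiments. An efficient collector for Theorem 4 is an open problem.

## 7. OTHER RELATED WORK

**Flow monitoring.** FlowRadar [3] is the closest system. It keeps an invertible table and a Bloom filter at each switch, and cancels decoded flows across switches. We take both ideas from it. The staggering, the thresholds and the comparison with the optimal assignment are what we add. Cooperative Flow Selection [4] avoids coordination and obtains near-optimal coverage in experiments on real traces.

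**Sketches.** Invertible Bloom lookup tables [6], spatial coupling [7] and Stuffed IBLTs [5] address the capacity of one sketch. Our shared position $t(x)$ plays the role of the coupling dimension in [7].

**Distributed source coding.** That cut conditions such as (2) govern joint recovery goes back to Slepian and Wolf [8]. Duarte et al. [9] prove matching-based bounds for sparse signals with a common component, using enumerative decoding. Source splitting [10] and staggered codes [11] reduce joint decoding to single-source decoding with a layout designed for the target rates. Our layout is random and works for all instances satisfying (2), with $O(\log n)$ blocks however many routers there are.

**Random shifts and matching.** Lemma 1 uses memorylessness as Miller, Peng and Xu [12] do for graph decomposition. A frontier acts like the weight vector of proportional allocation [13]. Dobzinski, Nisan and Oren [17] prove a square-root barrier for simultaneous matching protocols. Theorem 4 avoids it because paths come from a known list, and Theorem 5 adapts their hidden item problem.

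## 8. CONCLUSIONS

Without OD-pair identifiers, routers that store flow records can fall far short of cSamp. Routers that store staggered linear sketches can match it. In the lossless model, given the traffic matrix, one threshold per router reproduces an optimal cSamp output. For any fixed network, the memory overhead can be made an arbitrarily small fraction as traffic and budgets grow.

## APPENDIX

## A. LOWER BOUNDS

In this appendix every flow is a single packet, and packets arrive in key order.

### A.1 Proof of Theorem 1

Take a line of $m$ segments. Each has $b$ interior routers of budget $L$ between two end routers of budget $L'$, so $\ell=m(b+2)$. One *long* OD-pair crosses the whole line with $HL$ flows. Each segment is also the path of a *short* pair with $bL$ flows. Then $\mathrm{OPT}\ge mbL$.

Choose distinct keys uniformly at random. At an interior router, long and short flows have the same previous and next hop. Given the router's view, the short flows are a uniformly random subset of those it sees. Its report therefore contains at most $Lb/(H+b)$ short flows in expectation.

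Add all long flows and all reports of end routers. The expected coverage is at most $HL+2mL'+mb^2L/H$, and its ratio to OPT is at most

$$\frac H{mb}+\frac{2L'}{bL}+\frac bH .$$

- With $L'=0$, $b=1$ and $m=H^2$, the ratio is at most $2/H=O(\ell^{-1/2})$.
- With $L'=L$ and $m=H=b^2$, it is at most $4/b=O(\ell^{-1/3})$.

For minimum coverage, take $m=b=1$ and $L'=0$. Extend the long path by a fourth router of budget $HL$. cSamp logs everything, while the short pair has expected coverage at most $1/(H+1)$.

The value of $L$ is arbitrary in all three constructions. ∎

### A.2 Proof of Theorem 5

Use the paths $(1,3,4)$, $(2,3,4)$ and $(1,3,5)$, with $D-1$, $D$ and $q$ flows. Set $L_1=q$, $L_4=2D$ and all other budgets to zero. cSamp logs everything. Choose distinct keys uniformly at random, and give the collector the entire view of router 4.

Let $F$ consist of $q-1$ random keys of the third pair, and let $U$ be the other $2D$ keys. Let $\xi\in\{0,1\}^U$ indicate which keys of $U$ cross router 1. Write $\Gamma$ for $(F,U)$ together with all random coins. Given $\Gamma$, the vector $\xi$ is uniform among those of weight $D$, and the memory $m$ of router 1 is a function of $\xi$.

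For $y\in U$, let $e_y$ indicate that the collector outputs $y$ when given $m$ and the view $U\setminus\{y\}$ of router 4. Choose $y$ uniformly from $U$.

- Given $\xi_y=1$, this is the real experiment, with $y$ a random flow of the third pair. So $e_y=1$ has probability at least $f$.
- Given $\xi_y=0$, the key $y$ is uniform over more than $p-n$ values even when the collector's inputs and coins are fixed. So $e_y=1$ has probability $O(1/n)$.

The bit $\xi_y$ is fair and independent of $(y,\Gamma)$. Data processing and Pinsker's inequality give

$$I(\xi_y;m\mid y,\Gamma)\ge I(\xi_y;e_y)\ge\Omega(f^2)-O(1/n).$$

We also have $H(\xi\mid\Gamma)\ge2D-O(\log D)$. By subadditivity of entropy, the length of $m$ is at least

$$I(\xi;m\mid\Gamma)\ge2D\cdot I(\xi_y;m\mid y,\Gamma)-O(\log D)=\Omega(f^2D)-O(\log D).\qquad∎$$

### A.3 Proof of Theorem 6(b)

We use [18, Theorem 1]. Alice holds $X\subseteq[n]$ and Bob holds $Y\subsetneq X$. After one message from Alice, Bob must output $\min(k,|X\setminus Y|)$ elements of $X\setminus Y$. With public coins and error $1/3$, this needs $\Omega(k\log^2n)$ bits for $k=\lceil\sqrt n\rceil$.

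Use the paths $(1,2,3)$ and $(1,2,4)$, with $L_1=2k$, $L_3=n$ and $L_2=L_4=0$. Take $Z=1$ and $n<p\le2n$. Send the keys of $Y$ on the first path and those of $X\setminus Y$ on the second. For the second pair, $T_2C_2^*=\min(2k,|X\setminus Y|)$.

Alice simulates router 1 and sends its memory. She also sends $|X|$ and the first $2k$ power sums of $X$ in $\mathbb F_p$, which take $O(k\log n)$ bits.

If $|X\setminus Y|\le2k$, Bob finds $X\setminus Y$ from the power sums by Newton's identities. Otherwise he simulates router 3 and the collector, answering route lookups by testing membership in $Y$. This gives him $k$ elements of $X\setminus Y$ with probability $2/3$.

Router 1 therefore uses $\Omega(k\log^2n)-O(k\log n)=\Omega(L_1r\log n)$ bits. ∎

## B. RECOVERY GUARANTEES

Put $a=5\ln n$. Let $X$ be a sum of independent $[0,1]$-valued variables with $\mathbb EX\le\mu$, and let $0<\delta\le1$. Since $\mathbb Ee^{\delta X}\le e^{\delta(1+\delta)\mu}$,

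$$\Pr[X\ge(1+\delta)\mu+a/\delta]\le n^{-5}. \tag{4}$$

We include among the failure events the event that some $\beta_j(x)$ is out of range.

### B.1 Proof of Theorem 2

**Parameters and memory.** Set

$$u_j=(1+\eta)(1+2\eta)\frac{L_j}K+\frac{2a}\eta,\qquad s_j=\Big\lceil\frac{u_j}{1-\eta}+n^{\gamma/2}\Big\rceil .$$

For large $n$ we have $s_j\le p$. Each block is the sketch of §4.1 with capacity $s_j$. Its constant $c\ge14/\gamma$ is large enough that it takes at most $(1+\eta)s_jr$ bits.

A block holding the vector $v$ also stores the checksum $\sum_xv_x\chi(x)$, where $\chi$ is a hash function into $\mathbb F_p^7$. A try *succeeds* if the decoder returns at most $s_j$ nonzero entries, all in $[-Z,Z]$, that match the checksum.

There are at most $(1+3\eta)K=O(\log n)$ blocks per router. They take $(1+O(\eta))L_jr+O(n^\gamma r)$ bits in total, and a packet updates one of them.

**A schedule exists.** In this step consider only the routers of $G$, and replace $Q(x)$ by $Q(x)\cap G$. For a frontier $\tau$ and $j\in S(\tau)$, define

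$$Y_j(\tau)=\{x:\ j\in Q(x),\ \beta_j(x)=\tau_j+1,\ Q(x)\cap R_x(\tau)=\emptyset\}.$$

These are the flows in the next block of $j$ that lie in no block behind the frontier.

Condition on $Q(x)$ and apply Lemma 1 with $\phi(R)=\mathbf 1\{Q(x)\cap R=\emptyset\}$. For $S=S(\tau)$, we have $\phi(G\setminus S)-\phi(G)=\mathbf 1\{\emptyset\ne Q(x)\subseteq S\}$. Summing over flows and using (2) gives

$$\sum_{j\in S}\mathbb E|Y_j(\tau)|\le\frac{1+\eta}K\,L(S).$$

If $S\neq\emptyset$, some $j\in S$ thus has $\mathbb E|Y_j(\tau)|\le(1+\eta)L_j/K$. Advance the first such router by one block, and repeat until all routers are finished.

This *schedule* has $O(n\log n)$ steps. It is defined by expectations, so it does not depend on the hash values. At each step, $|Y_j(\tau)|$ is a sum of independent indicators. By (4), with probability $1-O(n^{-3})$ every step $(\tau,j)$ satisfies

$$|Y_j(\tau)|\le(1+\eta)^2L_j/K+a/\eta. \tag{5}$$

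**False claims.** In case (a) there are none. In case (b), the filter of router $j$ has $\lceil\log_2(n/(\eta L_j))\rceil$ rows of $2\lceil2D_j+a\rceil$ bits. An inserted flow sets one hashed bit in each row, and a key is accepted if all its bits are set. This has the stated size, up to a term absorbed in $O(n^\gamma r)$.

By (4) with $\delta=1$, at most half of each row is set, except with probability $n^{-5}$. Condition on the sets $Q(x)$ and on the contents of such a filter. Flows not inserted at $j$ are then accepted independently, each with probability at most $\eta L_j/n$. Each also falls in a given block with probability at most $1/K$, because $t(x)$ is uniform.

By (4), with probability $1-O(n^{-3})$, the number of falsely claimed flows in every block of every router $j$ is at most

$$(1+\eta)\eta L_j/K+a/\eta. \tag{6}$$

The bounds (5) and (6) sum to $u_j$.

**The ideal run.** Suppose for now that a try succeeds exactly when the block's vector has at most $s_j$ nonzero entries, and that it then returns this vector.

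At every try, the vector has a positive entry for each member of the block not yet output. It has a negative entry for each falsely claimed flow already subtracted, and no other nonzero entries. All entries lie in $[-Z,Z]$. So the run outputs only true records, each at most once.

We claim that every block in the schedule has been decoded when the run stops. Otherwise, let $(\tau,j)$ be the first step whose block has not. All blocks of $G$ behind $\tau$ have been decoded, so every member of this block that has not been output lies in $Y_j(\tau)$.

The block is not due. Hence it has been tried, and fewer than $\eta s_j$ flows have been subtracted from it since its last try. By (5) and (6), at that try it had at most $u_j+\eta s_j\le s_j$ nonzero entries. The try therefore succeeded, a contradiction.

Thus all flows inserted in $G$ are output.

**The real run.** The ideal run makes $O(n^2)$ tries, since there are $O(n\log n)$ blocks and at most $Nn$ subtractions. The vectors it tries are independent of $\chi$ and of the internal randomness of the sketches.

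Fix one such vector. If it is within capacity, it is recovered except with probability $O(s_j^{-c})=O(n^{-7})$. An incorrect answer with entries in $[-Z,Z]$ differs from it modulo $p$, because $p\ge2Z+1$. Such an answer matches the checksum with probability $p^{-7}\le n^{-7}$.

By a union bound, the real and ideal runs coincide except with probability $O(n^{-5})$.

**Time.** Along the ideal run, the first tries cost $O(\sum_j(L_j+n^\gamma))$ in expectation. Each later try costs $O(s_j)$ and is charged to the $\eta s_j$ subtractions that made it due. The expected number of subtractions is $O(\sum_j(D_j+L_j))$.

This gives the stated bound, which is $O(n^2)$. Abort the real run after $n^5$ steps. This adds $O(n^{-3})$ to the failure probability, and runs that depart from the ideal one add only $O(1)$ to the expected time. ∎

### B.2 Proof of Theorem 4

Use the thresholds of §4.4 and the blocks of §4.2. Let $\Theta(x)=\{j:h(x)<\theta_j\}$, which the collector can compute from $x$. For a flow of pair $i$, we have $Q(x)=P_i\cap\Theta(x)$.

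For $S\subseteq[N]$, put $n_S=\mathbb E\,\#\{x:\emptyset\ne Q(x)\subseteq S\}$. The proof of Theorem 3 shows that $n_S\le L(S)$ and $n_{[N]}=\mathrm{OPT}$.

**Costs.** The OD-pairs consistent with the status of $x$ at the routers of $R$ are

$$V_x(R)=\{i:P_i\cap\Theta(x)\cap R=Q(x)\cap R\}.$$

This set contains the true pair and shrinks as $R$ grows. If $Q(x)=\emptyset$, put $\phi_x=0$. Otherwise put

$$\phi_x(R)=r\cdot\mathbf 1\{Q(x)\cap R=\emptyset\}+\log_2|V_x(R)|.$$

At frontier $\tau$, a flow with $\beta_j(x)=\tau_j+1$ has *cost* $\phi_x(R_x(\tau))-\phi_x(R_x(\tau)\cup\{j\})$ in the next block of $j$. This lies in $[0,\rho]$, where $\rho=r+\log_2M\le2r$.

Apply Lemma 1 conditionally on $h(x)$ and sum over flows. The expected costs of the next blocks of $S=S(\tau)$ total at most

$$\frac{1+\eta}K\big(r\,L(S)+\mathrm{OPT}\cdot\log_2M\big). \tag{7}$$

**The schedule.** As long as possible, advance a router $j$ whose next block has expected cost at most

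$$\mu_j=\frac{1+\eta}K\,L_j\big(r+\eta^{-1}\log_2M\big).$$

These expectations depend only on the paths, the traffic matrix and the thresholds. The collector can therefore compute the schedule.

Suppose it stops with a nonempty set $S$ of unfinished routers. Then $\sum_{j\in S}\mu_j$ is less than (7), which gives $L(S)<\eta\,\mathrm{OPT}$. If all scheduled blocks are decoded, every inserted flow with $Q(x)\not\subseteq S$ is recovered. The expected number of other inserted flows is $n_S\le\eta\,\mathrm{OPT}$.

**Encoding.** A further hash function splits each block of $j$ into $m_j=\lceil\mu_j\eta^2/(\rho a)\rceil$ buckets. In a scheduled block, the cost of a bucket is a sum of independent terms in $[0,\rho]$, with mean at most $\rho a/\eta^2$. By (4), it is at most

$$B=(1+2\eta)\rho a/\eta^2$$

except with probability $n^{-5}$. There are $O(n^2\log n)$ buckets in all.

A bucket with count vector $v$ stores only $\sum_xv_x\chi_j(x)$. Here $\chi_j$ is a hash function into $\mathbb F_p^k$, with $k=\lceil(B+5\log_2n)/\log_2p\rceil=O(\log n)$.

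For large $n$, a bucket takes $(1+O(\eta))\rho a/\eta^2$ bits. Router $j$ thus uses

$$(1+O(\eta))\,L_j\big(r+\eta^{-1}\log_2M\big)+O(r\log^2n)$$

bits, and a packet takes $O(k)$ time.

**Decoding a bucket.** Suppose all earlier blocks of the schedule were decoded correctly. The collector then knows every flow with $Q(x)\cap R_x(\tau)\ne\emptyset$. For each of them it knows $Q(x)\cap R_x(\tau)$, and hence $V_x(R_x(\tau))$.

Call a known flow a *candidate* if it hashes to the bucket and $j\in\Theta(x)$. For a candidate, let $\pi_x(1)$ be the fraction of pairs in $V_x(R_x(\tau))$ whose path contains $j$, and let $\pi_x(0)=1-\pi_x(1)$.

A *hypothesis* consists of a membership bit $y_x$ for each candidate, and a set of $w\ge0$ records with distinct new keys. Give it weight

$$2^{-rw}\prod_x\pi_x(y_x).$$

There are at most $2^r$ possible records, so the weights sum to at most $\sum_w\binom{2^r}w2^{-rw}\le e$. Hence at most $e2^B$ hypotheses have weight at least $2^{-B}$.

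The true hypothesis is among them. Indeed, each candidate has cost exactly $-\log_2\pi_x(y_x)$ for its true bit. Each new member has cost at least $r$, and all other costs are nonnegative.

The collector searches this list for a hypothesis that matches the stored value. The list reached by correct decoding is determined by the flows and by hash functions other than the $\chi_j$. A false hypothesis differs from the truth modulo $p$, so it matches with probability $p^{-k}$. Some false hypothesis therefore matches with probability at most $e2^Bp^{-k}=O(n^{-5})$.

A union bound shows that all scheduled blocks are decoded correctly with probability $1-O(n^{-2})$. The expected number of true records output is at least $(1-\eta)\mathrm{OPT}-O(1/n)$. Since OPT is either 0 or at least 1, the theorem follows. ∎

### B.3 Proof of Theorem 6(a)

For each $u=0,\dots,\lceil\log_2n\rceil$, run one copy of Theorem 2(a), with $\gamma/2$ in place of $\gamma$. In copy $u$, every router has budget $\min(2L_j,n)$ and inserts the flows with $h(x)<2^{-u}$. This has the stated costs.

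For the analysis, take $d^*$ and $\theta_j$ from §4.4, and let $G_u=\{j:\theta_j>2^{-u-1}\}$. If $P_i$ meets $G_u$, then $C_i^*>2^{-u-1}$. By (3), every router with $d^*_{ij}>0$ then lies in $G_u$.

So for $S\subseteq G_u$, summing over the pairs with $\emptyset\neq P_i\cap G_u\subseteq S$,

$$\sum_iT_i\,2^{-u}\le2\sum_iT_iC_i^*\le2L(S).$$

The left side is also at most $n$. Hence $G_u$ satisfies (2) in copy $u$. W.h.p., Theorem 2 succeeds in all copies.

Now let $C_i^*>0$. We have $C_i^*\ge1/n$: if $C_i^*<1$, then by Lemma 2 a router on $P_i$ spends a budget of at least 1 on pairs of coverage at most $C_i^*$.

Choose $u$ with $2^{-u-1}<C_i^*\le2^{-u}$. By (3), $P_i$ meets $G_u$. Copy $u$ therefore recovers every flow of pair $i$ with $h(x)<2^{-u}$, and these include all that cSamp logs. ∎
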